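# Learning Near-Optimal Robust Sketches for Low-Rank Approximation in Polynomial Time from a Dimension-Free Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned sketching matrices often give much better low-rank approximations than random ones, even after training on a handful of matrices. The generalization bounds of Bartlett, Indyk, and Wagner and of Sakaue and Oki do not explain this. They require more samples than an input has rows, and they come with no efficient learning algorithm. We show that both obstacles disappear when sketches must tolerate input perturbations of norm at most $\rho$ times the optimal approximation error.

1. For every input distribution, a polynomial-time algorithm learns from $N$ matrices a randomized sketch with $O(m/\rho^2)$ rows. Its relative error under perturbations is at most that of the best $m$-row sketch plus $\rho^2/N$. Thus $1/\varepsilon$ samples give accuracy $\varepsilon$, whatever the matrix dimensions, the target rank, and the sketch size. On arbitrary input sequences, the algorithm has constant regret.
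2. For every distribution, we bound the optimal error from above and below by one spectral quantity. We also show that no learner with a dimension-free sample size can improve the factor $1/\rho^2$ or, with that many rows, the rate $\rho^2/N$.

The same tools give a polynomial-time method with a guarantee for learning sparsity patterns.

## 1 INTRODUCTION

A standard way to compute a rank-$k$ approximation of a large matrix $A\in\mathbb R^{n\times d}$ is to form $SA$ for a sketching matrix $S\in\mathbb R^{m\times n}$ and to search only in the row space of $SA$. The number $m$ of rows controls time, space, and communication. A random $S$ with $m=O(k/\varepsilon)$ achieves relative error $\varepsilon$ (Sarlós, 2006; Clarkson and Woodruff, 2009).

Indyk et al. (2019) proposed learning $S$ from past inputs and observed error reductions of up to an order of magnitude. Later work found that a few training matrices already give much of this gain (Indyk et al., 2021; Liu et al., 2022; Li et al., 2023).

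The general theory of learning-based low-rank approximation (LRA) has relied on uniform convergence. For sketches with $s$ non-zeros per column, Bartlett et al. (2022) bounded the fat shattering dimension between $\Omega(ns)$ and $\tilde O(nsm)$. Sakaue and Oki (2023) lowered the upper bound to $\tilde O(nsk)$ and allowed the sparsity pattern to be learned. Hence $\tilde O(nsk/\varepsilon^2)$ samples suffice for additive error $\varepsilon\|A\|_F^2$, provided that the empirical loss can be minimized.

Three questions remain that sharper dimension bounds cannot answer. Can a provably good sketch be found in polynomial time? Bartlett et al. (2022) leave efficient learning open. Why do so few samples suffice, when the fat shattering dimension is $\Omega(n)$? Which property of a distribution decides how much learning can gain?

### 1.1 Our Contribution

We answer the three questions for sketches that must remain accurate under small perturbations of the input. This requirement plays the role that a margin plays in classification. We make no assumption on the distribution, and in particular none on spectral gaps.

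First, we give a polynomial-time learner whose sample size depends only on the accuracy (Theorem 1). It competes with all $m$-row sketches, whether sparse or dense, deterministic or randomized. The competitor may even be chosen after the perturbed distribution is known.

| | Sakaue and Oki (2023) | Theorem 1 |
|---|---|---|
| Samples | $\tilde O(nsk/\varepsilon^2)$ | $\lceil\rho^2/\varepsilon\rceil$ |
| Error | additive | relative or additive |
| Efficient learner | none given | polynomial time |
| Competitor | best sparse sketch | best sketch under perturbations |
| Rows used | $m$ | $O(m/\rho^2)$ |

Second, we prove a lower bound that applies to each distribution separately (Theorem 2). This is the main technical step. Roughly, let $H$ be the mean of the projector onto the top $k$ left singular vectors of the input, and consider the sum of the eigenvalues of $H$ beyond the first $4m$. No $m$-row sketch has robust error much below this sum divided by $m$. Our learner attains that level. Since $\operatorname{tr}H=k$, this refines the classical rate $k/m$.

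Our benchmark differs from the unperturbed optimum, and our sketch has more rows than its competitor. Theorem 3 shows that a dimension-free guarantee requires both, and that the trade-off in Theorem 1 is optimal up to absolute constants.

### 1.2 Related Work

Indyk et al. (2019) introduced *mixed* sketches, which stack learned and random rows, and showed that they are never worse than their random part. For $m=1$, they also gave an approximation factor depending on the stable rank and a generalization bound under a robustness assumption different from ours. Indyk et al. (2021) proved guarantees on the training matrices. Li et al. (2023) proved guarantees for particular input models and for inputs whose ridge leverage scores resemble those of the training data.

The closest algorithm to ours is that of Liu et al. (2022), who use the leading left singular vectors of the concatenated training matrices. They prove an additive bound for inputs whose singular subspace is close to the learned one. Boullé and Townsend (2022) analyze Gaussian sketches whose covariance encodes prior knowledge. To our knowledge, no earlier efficient learner has been shown to compete with the best robust sketch on an arbitrary distribution.

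We borrow several ideas. Lemma 1 adapts the Gaussian calculation of Halko et al. (2011). Lemma 3 is related to potential arguments for online PCA and row sampling (Boutsidis et al., 2015; Cohen et al., 2016). Feeding worst-case perturbations to an online learner is a known route to robust classification (Montasser et al., 2021). In the lower bound, enlarging the top singular values to turn LRA into matrix-product estimation follows Clarkson and Woodruff (2009). Lemma 6 is in the spirit of trace-based rank bounds (Alon, 2009).

## 2 BACKGROUND

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and use $\|\cdot\|_2$ for the spectral norm. All projectors are orthogonal. We let $P_S$ be the projector onto the row space of $S$, and $[S;G]$ the matrix obtained by stacking $S$ on $G$.

For $H\succeq0$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros, let
$$\operatorname{tail}_r(H)=\sum_{i>r}\lambda_i .$$
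This is the minimum of $\langle I-P,H\rangle$ over projectors of rank at most $r$. Hence it is concave, monotone, and positively homogeneous in $H$.

Throughout, $n\ge d\ge k$. For $A\in\mathbb R^{n\times d}$, let $\sigma_1\ge\dots\ge\sigma_n$ be its singular values, padded with zeros. Let $u_1,\dots,u_n$ be a corresponding orthonormal basis of left singular vectors, and put $U_A=[u_1\cdots u_k]$. Ties may be broken in any measurable way, and each lemma holds for every choice.

### 2.1 Low-Rank Approximation

The Sarlós–Clarkson–Woodruff algorithm $\mathrm{SCW}_k(S,A)$ returns the best approximation of $A$ of rank at most $k$ whose rows lie in the row space of $SA$ (Clarkson and Woodruff, 2009, Lemma 4.3). Its output is $A\Pi$, where $\Pi$ projects onto a subspace of that row space of dimension at most $k$.

Let $[A]_k$ be an optimal rank-$k$ approximation. The *excess error* is
$$\mathcal E(S,A)=\|A-\mathrm{SCW}_k(S,A)\|_F^2-\|A-[A]_k\|_F^2=\|[A]_k\|_F^2-\|A\Pi\|_F^2 .\tag{1}$$

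We assume that unperturbed inputs are scaled so that $\|A-[A]_k\|_F\le1$. If equality holds, $\mathcal E$ is the relative error. If $\|A\|_F=1$, it is the additive error used in the earlier generalization bounds.

### 2.2 Learning under Perturbations

Fix $\rho\in(0,1]$ and an integer $\ell\ge k$. Define
$$w_A=\|A-[A]_\ell\|_F^2\le1,\qquad \mathcal B(A)=\{A':\|A'-A\|_F\le\rho\sqrt{w_A}\}.$$
A perturbation thus has norm at most $\rho\|A-[A]_k\|_F$, and much less if the spectrum decays quickly.

**Definition 1.** A distribution $\mathcal D'$ is a *perturbation* of $\mathcal D$ if $A\sim\mathcal D$ and $A'\sim\mathcal D'$ can be coupled so that $A'\in\mathcal B(A)$ almost surely. Let
$$\mathrm{opt}_m(\mathcal D)=\sup_{\mathcal D'}\ \inf_{S\in\mathbb R^{m\times n}}\ \mathbb E_{A'\sim\mathcal D'}\,\mathcal E(S,A'),$$
where the supremum is over perturbations of $\mathcal D$.

Every randomized $m$-row sketch $S$ satisfies
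$$\mathrm{opt}_m(\mathcal D)\le\mathbb E_{A\sim\mathcal D}\sup_{A'\in\mathcal B(A)}\mathbb E_S\,\mathcal E(S,A').$$
We judge our own sketch by the stricter criterion on the right.

A *Gaussian matrix* has independent standard normal entries. Our sketch consists of learned rows $S$ and a Gaussian matrix $G\in\mathbb R^{(2\ell+1)\times n}$. Its robust error on $A$ is
$$\mathcal R(S,A)=\sup_{A'\in\mathcal B(A)}\mathbb E_G\,\mathcal E([S;G],A').$$
Here the perturbation may depend on the learned rows. Since $A\in\mathcal B(A)$, a bound on $\mathcal R$ also covers unperturbed inputs.

### 2.3 Tools

**Proposition 1.** Let $\Gamma$ be a $g\times j$ Gaussian matrix, and let $B,B'$ be fixed matrices.

- **(a)** $\mathbb E\|B\Gamma B'\|_F^2=\|B\|_F^2\|B'\|_F^2$.
- **(b)** $\mathbb E\|B\Gamma B'\|_2\le\|B\|_2\|B'\|_F+\|B\|_F\|B'\|_2$.
- **(c)** If $g\ge j+2$, then $\mathbb E[\Gamma^\dagger(\Gamma^\dagger)^\top]=I/(g-j-1)$.
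- **(d)** For $Y=B\Gamma B'$ and any event $E$, we have $\mathbb E[\|Y\|_F^2\mathbf 1_E]\le\sqrt{3\Pr(E)}\;\mathbb E\|Y\|_F^2$.

For (a)–(c), see Halko et al. (2011, Proposition 10.1 and Appendix A). Part (d) follows from the Cauchy–Schwarz inequality and $\mathbb E\|Y\|_F^4\le3(\mathbb E\|Y\|_F^2)^2$.

**Proposition 2** (Araki and Yamagami, 1981). For matrices $A,B$ of the same size,
$$\|(AA^\top)^{1/2}-(BB^\top)^{1/2}\|_F^2\le2\|A-B\|_F^2 .$$

## 3 LEARNING ALGORITHM

### 3.1 Our Result

We first describe a convex set that contains the top-$k$ projectors of all perturbations of $A$. For $0\preceq X\preceq I$ with $\operatorname{tr}X=k$, put
$$x_i=1-u_i^\top Xu_i\quad(i\le k),\qquad x_j=u_j^\top Xu_j\quad(j>k).$$
These numbers lie in $[0,1]$, and the two groups have the same sum, which we call $\mu$. Define
$$\operatorname{cost}_A(X)=\sum_{a=1}^n(\sigma_a-\sigma_k)^2x_a,$$
$$\mathcal X(A)=\{X:\ 0\preceq X\preceq I,\ \operatorname{tr}X=k,\ \operatorname{cost}_A(X)\le4\rho^2w_A\}.$$
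The cost is affine in $X$. If $\mu=0$, then $X=U_AU_A^\top$ and the cost is zero. If $\mu>0$, then $\sigma_i\ge\sigma_k\ge\sigma_j$ for $i\le k<j$ gives
$$\operatorname{cost}_A(X)\le\frac1\mu\sum_{i\le k<j}x_ix_j(\sigma_i-\sigma_j)^2\le2\operatorname{cost}_A(X).\tag{2}$$

> **Algorithm 1.** The input is $A_1,\dots,A_N$. Set $K_0=0$. For $t=1,\dots,N$:
>
> 1. Let the rows of $S_t$ be the top $\min\{8m,n\}$ eigenvectors of $K_{t-1}$.
> 2. Find $X_t\in\mathcal X(A_t)$ that maximizes $\langle I-P_{S_t},X\rangle$ up to an additive $1/N$.
> 3. Set $K_t=K_{t-1}+w_{A_t}X_t$.
>
> Return $\hat S=S_t$ for a uniformly random $t\in\{1,\dots,N\}$.

Each iteration needs one SVD, one eigendecomposition, and one semidefinite program. As usual, we count matrix decompositions as exact polynomial-time operations.

**Theorem 1.** There is an absolute constant $C$ such that the following holds whenever $m\ge k$ and $\ell\ge Cm/\rho^2$. The sketch $[\hat S;G]$ has at most $3\ell$ rows, and:

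**(a)** For every distribution $\mathcal D$, if $A_1,\dots,A_N,A$ are drawn independently from $\mathcal D$, then
$$\mathbb E\,\mathcal R(\hat S,A)\le\mathrm{opt}_m(\mathcal D)+\frac{132\,m}{\ell N}\le\mathrm{opt}_m(\mathcal D)+\frac{\rho^2}{N}.$$

**(b)** For every sequence $A_1,\dots,A_N$, with empirical distribution $\hat{\mathcal D}$,
$$\sum_{t=1}^N\mathcal R(S_t,A_t)\le N\cdot\mathrm{opt}_m(\hat{\mathcal D})+\rho^2 .$$

In (b), $S_t$ depends only on earlier inputs. This part therefore applies to dependent data such as video frames. Our sketch is dense, but SCW already multiplies $A$ by a dense basis of the row space of $SA$, which in general costs as much as applying a dense $S$.

The rest of this section bounds the error of Algorithm 1. Section 4 bounds $\mathrm{opt}_m$ from below and completes the proof.

### 3.2 A Surrogate for the Robust Error

The first lemma shows that the random rows pay only for the part of $U_A$ that the learned rows miss.

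**Lemma 1.** For all $S$ and $A$,
$$\mathbb E_G\,\mathcal E([S;G],A)\le\frac{w_A}{\ell}\,\langle I-P_S,U_AU_A^\top\rangle .$$

*Proof.* Write $P=P_S$ and $U=U_A$. Let the $j\le\ell$ columns of $Q$ be an orthonormal basis of the span of the vectors $(I-P)u_i$, $i\le\min\{\ell,n\}$. The projector $P'=I-P-QQ^\top$ annihilates these $u_i$, so $\|P'A\|_F^2\le w_A$.

Write $(I-P)U=Q\Lambda$ and define
$$R=U^\top P+\Lambda^\top(GQ)^\dagger G(I-P),$$
omitting the second term if $j=0$. The rows of $R$ lie in the row space of $[S;G]$. Almost surely $(GQ)^\dagger GQ=I$, and therefore
$$R-U^\top=\Lambda^\top(GQ)^\dagger GP'.$$
The matrix $URA$ is a feasible output of SCW, and
$$\|A-URA\|_F^2=\|A-[A]_k\|_F^2+\|(R-U^\top)A\|_F^2 .$$
The matrices $GQ$ and $GP'$ are independent. Proposition 1(a) and (c) give
$$\mathbb E\|(R-U^\top)A\|_F^2=\frac{\|\Lambda\|_F^2\,\|P'A\|_F^2}{2\ell-j}\le\frac{w_A}{\ell}\|(I-P)U\|_F^2 .\qquad\square$$

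In particular, the expected excess error is at most $kw_A/\ell$ on every input, whatever was learned.

**Lemma 2.** If $A'\in\mathcal B(A)$, then $w_{A'}\le4w_A$ and $U_{A'}U_{A'}^\top\in\mathcal X(A)$. Consequently,
$$\mathcal R(S,A)\le\frac{4w_A}{\ell}\max_{X\in\mathcal X(A)}\langle I-P_S,X\rangle .\tag{3}$$

*Proof.* The first claim holds because $\sqrt{w_A}$ is the distance from $A$ to the matrices of rank at most $\ell$.

Let $\sigma'_b,u'_b$ be the singular values and left singular vectors of $A'$, and put $q_{ab}=(u_a^\top u'_b)^2$. By Proposition 2,
$$\sum_{a,b}(\sigma_a-\sigma'_b)^2q_{ab}=\|(AA^\top)^{1/2}-(A'A'^\top)^{1/2}\|_F^2\le2\rho^2w_A .$$
For $X=U_{A'}U_{A'}^\top$, we have $x_i=\sum_{b>k}q_{ib}$ for $i\le k$ and $x_j=\sum_{b\le k}q_{jb}$ for $j>k$. Keeping only these terms, and writing $z_+=\max\{z,0\}$, we get
$$\sum_{i\le k}x_i(\sigma_i-\sigma_k')_+^2+\sum_{j>k}x_j(\sigma'_k-\sigma_j)_+^2\le2\rho^2w_A .$$
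For $i\le k<j$, we have $(\sigma_i-\sigma_j)^2\le2(\sigma_i-\sigma'_k)_+^2+2(\sigma'_k-\sigma_j)_+^2$. Hence (2) yields $\operatorname{cost}_A(X)\le4\rho^2w_A$. Applying Lemma 1 to $A'$ gives (3). $\square$

### 3.3 A Dimension-Free Bound on the Total Error

**Lemma 3.** Let $0\preceq\Phi_t\preceq I$ for $t=1,\dots,N$, and put $K_t=\sum_{i\le t}\Phi_i$. Let $P_t$ project onto the top $\min\{2r,n\}$ eigenvectors of $K_{t-1}$. Then
$$\sum_{t=1}^N\langle I-P_t,\Phi_t\rangle\le8\operatorname{tail}_r(K_N)+8r .$$

*Proof.* Let $\lambda_i$ be the eigenvalues of $K_N$, and put $\kappa=\lambda_{2r+1}+1$. Since $K_{t-1}\preceq K_N$, we have $\|(I-P_t)K_{t-1}\|_2\le\lambda_{2r+1}$. Thus $\|(I-P_t)(K_t+\kappa I)\|_2\le2\kappa$, and
$$\langle I-P_t,\Phi_t\rangle=\|(I-P_t)\Phi_t^{1/2}\|_F^2\le4\kappa^2\|(K_t+\kappa I)^{-1}\Phi_t^{1/2}\|_F^2 .$$
The function $\psi(K)=n-\kappa\operatorname{tr}(K+\kappa I)^{-1}$ is concave on $K\succeq0$, with gradient $\kappa(K+\kappa I)^{-2}$. Therefore
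$$\psi(K_t)-\psi(K_{t-1})\ge\kappa\|(K_t+\kappa I)^{-1}\Phi_t^{1/2}\|_F^2 .$$
Summing over $t$ and using $\psi(0)=0$, we obtain
$$\sum_t\langle I-P_t,\Phi_t\rangle\le4\kappa\,\psi(K_N)=4\sum_i\frac{\kappa\lambda_i}{\lambda_i+\kappa}\le8r\kappa+4\operatorname{tail}_{2r}(K_N).$$
The claim follows from $r\lambda_{2r+1}+\operatorname{tail}_{2r}(K_N)\le\operatorname{tail}_r(K_N)$. $\square$

Apply (3) and Lemma 3 with $r=4m$ and $\Phi_t=w_{A_t}X_t$. The inexact maximizations add at most $1$ to the sum in Lemma 3. Thus, for all $m,\ell\ge k$ and every input sequence, Algorithm 1 satisfies
$$\sum_{t=1}^N\mathcal R(S_t,A_t)\le\frac{32\operatorname{tail}_{4m}(K_N)+132\,m}{\ell}.\tag{4}$$

## 4 LOWER BOUND FOR EVERY DISTRIBUTION

Call a random pair $(A,X)$ *admissible* for $\mathcal D$ if $A\sim\mathcal D$ and $X\in\mathcal X(A)$ almost surely.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $m,\ell\ge k$ and $d\ge\ell+10^5m/\rho^2$. For every $\mathcal D$ and every admissible pair,
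$$\mathrm{opt}_m(\mathcal D)\ge\frac{c\rho^2}{m}\operatorname{tail}_{4m}\big(\mathbb E[w_AX]\big).$$

The proof has three steps. We rotate $A$ slightly so that its top-$k$ projector dominates a multiple of $X$ on average. We then add Gaussian noise, whose component along the top singular vectors any accurate sketch must recover. Finally, we choose the noise covariance so that no fixed $m$ rows can recover that component.

### 4.1 Rotating the Top Subspace

**Lemma 4.** For every $X\in\mathcal X(A)$, there is a random matrix $\tilde A$ with the same singular values as $A$, and with top $k$ left singular vectors $\tilde U$, such that
$$\|\tilde A-A\|_F\le\tfrac\rho2\sqrt{w_A}\qquad\text{and}\qquad\mathbb E[\tilde U\tilde U^\top]\succeq10^{-5}X .$$

*Proof.* If $\mu=0$, take $\tilde A=A$. Otherwise, work in the singular bases of $A$, so that $A$ is rectangular diagonal. Put $U=U_A$ and $X_\perp=(I-UU^\top)X(I-UU^\top)$. Then $\operatorname{tr}X_\perp=\mu$ and $X\preceq2(UU^\top+X_\perp)$.

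For an $n\times k$ Gaussian matrix $\Gamma$, let
$$W_0=X_\perp^{1/2}\,\Gamma\operatorname{diag}\big(\sqrt{x_1/\mu},\dots,\sqrt{x_k/\mu}\big),\qquad z=\sum_{i\le k<j}(\sigma_i-\sigma_j)^2(W_0)_{ji}^2 .$$
We have $\mathbb E[W_0W_0^\top]=X_\perp$, and Proposition 1(b) gives $\mathbb E\|W_0\|_2\le2$. Since $\mathbb E(W_0)_{ji}^2=x_ix_j/\mu$, inequality (2) gives $\mathbb Ez\le8\rho^2w_A$.

By Markov's inequality, with probability at least $11/12$ we have both $\|W_0\|_2\le48$ and $z\le192\rho^2w_A$. Set $W=W_0/48$ on this event and $W=0$ otherwise. Proposition 1(d), applied to $v^\top W_0$ for each vector $v$, shows that
$$\mathbb E[WW^\top]\succeq X_\perp/(2\cdot48^2).$$

Let $\Omega=WU^\top-UW^\top$, and let $\Omega'$ be its leading $d\times d$ block. Both are skew-symmetric. Define $\tilde A=e^{\Omega}Ae^{-\Omega'}$ and $\tilde U=e^\Omega U$.

The path $t\mapsto e^{t\Omega}Ae^{-t\Omega'}$ has constant speed $\|\Omega A-A\Omega'\|_F$, and $(\Omega A-A\Omega')_{ab}=\Omega_{ab}(\sigma_b-\sigma_a)$. Hence
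$$\|\tilde A-A\|_F^2\le2\cdot192\,\rho^2w_A/48^2\le\rho^2w_A/4 .$$

Put $\Theta=(W^\top W)^{1/2}\preceq I$. Since $\Omega U=W$ and $\Omega W=-U\Theta^2$, the exponential series gives
$$\tilde U=U\cos\Theta+W\operatorname{sinc}\Theta,\qquad\operatorname{sinc}x=(\sin x)/x .$$
The law of $W$ is symmetric, so the cross terms in $\tilde U\tilde U^\top$ have mean zero. Both $\cos^2$ and $\operatorname{sinc}^2$ are at least $1/4$ on $[0,1]$. Thus
$$\mathbb E[\tilde U\tilde U^\top]\succeq\tfrac14\big(UU^\top+\mathbb E[WW^\top]\big)\succeq X/(16\cdot48^2).\qquad\square$$

### 4.2 From Low-Rank Approximation to Linear Estimation

Call $T\succeq0$ a *noise covariance* if $\operatorname{tr}T\le1$ and $\|T\|_2\le1/k$. For $F\in\mathbb R^{n\times k}$, define
$$\operatorname{res}(S,T,F)=\min_{Y}\|T^{1/2}(F-S^\top Y)\|_F^2 .$$
This is the least mean squared error in estimating $F^\top z$ from $Sz$ when $z\sim\mathcal N(0,T)$. We fix
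$$\xi=1/50,\qquad\beta=(\xi^3\rho/8)^2 .$$

**Lemma 5.** Let $m,\ell\ge k$ and $d\ge\ell+10^5m/\rho^2$. Fix $A$ and a noise covariance $T$, and put $F=\sqrt{w_A}\,U_A$. There is a random $A'$ with $\|A'-A\|_F\le\frac\rho2\sqrt{w_A}$ such that every $S$ with at most $2m$ rows satisfies
$$\mathbb E\,\mathcal E(S,A')\ge\beta\Big(\operatorname{res}(S,T,F)-\tfrac1{20}\|T^{1/2}F\|_F^2\Big).$$

*Proof.* Write $w=w_A$ and $U=U_A$. If $w=0$, take $A'=A$. Otherwise, put
$$\gamma=\tfrac\rho4\sqrt{w/k},\qquad p=\lceil16m/(\xi\rho)^2\rceil,\qquad d'=d-\ell-p\ge p .$$
Split a full basis of right singular vectors as $[V_1,V_2,V_3]$, where $V_1$ holds the first $k$ and $V_3$ the last $d'$. Since $w\ge p\,\sigma_{\ell+p+1}^2$, we have $\|AV_3\|_2\le\sqrt{w/p}\le\xi\gamma$.

*The perturbation.* Let $Z=\sqrt{\beta w/d'}\;T^{1/2}\Gamma$ for an $n\times d'$ Gaussian matrix $\Gamma$. By Proposition 1,
$$\mathbb E\|Z\|_F^2\le\beta w,\qquad\mathbb E\|Z\|_2\le2\sqrt{\beta w/k}.$$
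Let $E$ be the event that $\|Z\|_F\le\frac\rho4\sqrt w$ and $\|Z\|_2\le\xi\gamma$. Markov's inequality gives $\Pr(E^c)\le\xi^6/4+\xi^2\le\frac43\xi^2$. Define
$$A'=A+\gamma UV_1^\top+\mathbf 1_E\,ZV_3^\top .$$
Each added term has Frobenius norm at most $\frac\rho4\sqrt w$, as required.

*A deterministic bound.* Let $Y=U^\top Z$, and let $P$ project onto the row space of $S(AV_3+Z)$. Put $a=1-4\xi^2$. We claim that on $E$,
$$\mathcal E(S,A')\ge\|Y\|_F^2-a^{-1}\|YP\|_F^2 .\tag{5}$$

Let $\Sigma=\operatorname{diag}(\sigma_1+\gamma,\dots,\sigma_k+\gamma)$ and $\sigma=\sigma_k+\gamma$. In the basis $[V_1,V_2,V_3]$,
$$A'=[\,U\Sigma,\ AV_2,\ AV_3+Z\,].$$
The first block row of $A'^\top A'$ is therefore $[\Sigma^2,0,\Sigma Y]$. For the remaining blocks, the Cauchy–Schwarz inequality gives, for all vectors $x,y$,
$$\begin{aligned}\|AV_2x+(AV_3+Z)y\|^2&\le(\sigma_k\|x\|+2\xi\gamma\|y\|)^2\\&\le(\sigma_k+\gamma)(\sigma_k\|x\|^2+4\xi^2\gamma\|y\|^2)\\&\le\sigma^2(\|x\|^2+\|y\|^2)-a\sigma^2\|y\|^2 .\end{aligned}$$

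Let $\Pi=(\Pi_{ij})_{i,j\le3}$ be the projector chosen by SCW on $A'$, written in the same basis. Its trace is at most $k$, so $\operatorname{tr}\Pi_{22}+\operatorname{tr}\Pi_{33}\le\operatorname{tr}(I-\Pi_{11})$. With $R=\Sigma\Pi_{13}$, it follows that
$$\|A'\Pi\|_F^2\le\|\Sigma\|_F^2+2\langle Y,R\rangle-\langle\Sigma^2-\sigma^2I,\ I-\Pi_{11}\rangle-a\sigma^2\operatorname{tr}\Pi_{33}.$$
From $\Pi^2=\Pi$ we get $I-\Pi_{11}\succeq\Pi_{13}\Pi_{13}^\top$ and $\operatorname{tr}\Pi_{33}\ge\|\Pi_{13}\|_F^2$. Since $\Sigma^2\succeq\sigma^2I$, we conclude that
$$\|A'\Pi\|_F^2\le\|\Sigma\|_F^2+2\langle Y,R\rangle-a\|R\|_F^2 .$$

The rows of $\Pi$ lie in the row space of $SA'$, so $R=RP$. Hence $2\langle Y,R\rangle-a\|R\|_F^2\le a^{-1}\|YP\|_F^2$. On the other hand,
$$\|[A']_k\|_F^2\ge\|U^\top A'\|_F^2=\|\Sigma\|_F^2+\|Y\|_F^2 .$$
Substituting both bounds into (1) proves (5).

*Taking expectations.* Let $Q$ project onto the column space of $T^{1/2}S^\top$. Put $v=\|T^{1/2}F\|_F^2$ and $v_0=\|QT^{1/2}F\|_F^2$, so that $\operatorname{res}(S,T,F)=v-v_0$. We have
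$$Y=\sqrt{\beta/d'}\;F^\top T^{1/2}\big(Q\Gamma+(I-Q)\Gamma\big),\qquad\mathbb E\|Y\|_F^2=\beta v .$$
The projector $P$ has rank at most $2m$. It depends only on $Q\Gamma$, which is independent of $(I-Q)\Gamma$. Conditioning on $Q\Gamma$ gives
$$\mathbb E\|YP\|_F^2\le\beta v_0+\frac{2m}{d'}\beta(v-v_0)\le\beta(v_0+\xi^2v/8).$$
Proposition 1(d) gives $\mathbb E[\|Y\|_F^2\mathbf 1_{E^c}]\le2\xi\beta v$. Now use (5) on $E$, the bound $\mathcal E\ge0$ off $E$, and $a^{-1}\le1+5\xi^2$. This yields
$$\mathbb E\,\mathcal E(S,A')\ge\beta\big(v-v_0-(2\xi+6\xi^2)v\big),$$
and $2\xi+6\xi^2\le1/20$. $\square$

### 4.3 Choosing the Noise

The covariance below has two parts. One depends on $F$ and creates a signal that the sketch must estimate. The other is common to all inputs and hides that signal.

**Lemma 6.** Let $F\in\mathbb R^{n\times k}$ be a bounded random matrix, $H=\mathbb E[FF^\top]$, $m\ge k$, and $\theta=\operatorname{tail}_{4m}(H)/(4m)$. There are noise covariances $T_F$ such that every fixed $S\in\mathbb R^{m\times n}$ satisfies
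$$\mathbb E\|T_F^{1/2}F\|_F^2\le\theta\qquad\text{and}\qquad\mathbb E\operatorname{res}(S,T_F,F)\ge\theta/10 .$$

*Proof.* If $\theta=0$, take $T_F=0$. Otherwise, let $\lambda_i$ be the eigenvalues of $H$. Let $M$ have the same eigenvectors as $H$, with eigenvalues $\min\{1,\sqrt{\theta/\lambda_i}\}$, read as $1$ when $\lambda_i=0$.

Put $\bar F=MF$, $\bar H=MHM$, and $h=\operatorname{tr}\bar H/\theta$. The eigenvalues of $\bar H$ are $\min\{\lambda_i,\theta\}$, so $\operatorname{tr}\bar H^2\le h\theta^2$. Moreover, $h\ge4m$. Indeed, if $\lambda_{4m}\ge\theta$, the first $4m$ eigenvalues of $\bar H$ sum to $4m\theta$, and otherwise the remaining ones do.

Let $\Pi_F$ project onto the column space of $\bar F$, and define
$$T_F=\frac1{2h}\,M\big(\Pi_F+\bar H/\theta\big)M .$$
Then $\operatorname{tr}T_F\le(k+h)/(2h)\le1$ and $\|T_F\|_2\le1/h\le1/k$. Also,
$$\mathbb E\|T_F^{1/2}F\|_F^2=\frac{h\theta+\operatorname{tr}\bar H^2/\theta}{2h}\le\theta .$$

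Let $Y=Y(F)$ be the least-norm minimizer in the definition of $\operatorname{res}$, and put $\hat F=MS^\top Y$. Define $x,y\ge0$ by
$$x^2=\mathbb E\|\Pi_F(\bar F-\hat F)\|_F^2,\qquad y^2=\theta^{-1}\,\mathbb E\|\bar H^{1/2}(\bar F-\hat F)\|_F^2 .$$
Then $\mathbb E\operatorname{res}(S,T_F,F)=(x^2+y^2)/(2h)$. We bound the two terms on the right of
$$h\theta=\mathbb E\|\bar F\|_F^2=\mathbb E\langle\bar F,\bar F-\hat F\rangle+\mathbb E\langle\bar F,\hat F\rangle .$$
The first is at most $\sqrt{h\theta}\,x$, because $\bar F=\Pi_F\bar F$.

For the second, the columns of $\bar F$ lie in the range of $\bar H$ almost surely. We can therefore write $\bar F=\bar H^{1/2}W$ with $\mathbb E[WW^\top]\preceq I$. Let $Q$ project onto the column space of $\bar H^{1/2}MS^\top$. It does not depend on $F$ and has rank at most $m$, so $\mathbb E\|QW\|_F^2\le m$. Thus
$$\mathbb E\langle\bar F,\hat F\rangle=\mathbb E\langle QW,\bar H^{1/2}\hat F\rangle\le\sqrt m\,\big(\mathbb E\|\bar H^{1/2}\hat F\|_F^2\big)^{1/2}\le\sqrt m\,\big(\sqrt\theta\,y+\theta\sqrt h\big).$$
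Add the two bounds, divide by $\sqrt{h\theta}$, and use $\sqrt{m/h}\le1/2$. We obtain
$$\tfrac12\sqrt{h\theta}\le x+\tfrac12y\le\tfrac{\sqrt5}2\sqrt{x^2+y^2}.$$
Hence $x^2+y^2\ge h\theta/5$. $\square$

### 4.4 Proofs of the Main Theorems

*Proof of Theorem 2.* Given $(A,X)$, draw $(\tilde A,\tilde U)$ from Lemma 4, and put $F=\sqrt{w_A}\,\tilde U$. Then $w_{\tilde A}=w_A$ and
$$H:=\mathbb E[FF^\top]\succeq10^{-5}\,\mathbb E[w_AX].$$
Choose $T_F$ by Lemma 6, and draw $A'$ by applying Lemma 5 to $\tilde A$ and $T_F$. By the triangle inequality, $A'\in\mathcal B(A)$. The law of $A'$ does not depend on the sketch. For every $S\in\mathbb R^{m\times n}$,
$$\mathbb E\,\mathcal E(S,A')\ge\beta\Big(\frac\theta{10}-\frac\theta{20}\Big)=\frac{\beta}{80m}\operatorname{tail}_{4m}(H).$$
The theorem follows with the absolute constant $c=10^{-5}\beta/(80\rho^2)$. $\square$

*Proof of Theorem 1.* Take $C=\max\{32/c,10^5\}$. The number of rows is at most $8m+2\ell+1\le3\ell$. If $d\le2\ell$, then $GA$ has the same row space as $A$ almost surely, for every $A$, and $\mathcal R=0$. Otherwise Theorem 2 applies, and $32/\ell\le c\rho^2/m$.

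Let $t$ be uniform on $\{1,\dots,N\}$. For (b), the pair $(A_t,X_t)$ is admissible for $\hat{\mathcal D}$, and $\mathbb E_t[w_{A_t}X_t]=K_N/N$. The claim follows from (4) and Theorem 2.

For (a), $S_t$ is independent of $A_t$ for each fixed $t$. By (4) and the concavity of $\operatorname{tail}_{4m}$,
$$\mathbb E\,\mathcal R(\hat S,A)=\frac1N\sum_{t}\mathbb E\,\mathcal R(S_t,A_t)\le\frac{32}\ell\operatorname{tail}_{4m}\big(\mathbb E[K_N/N]\big)+\frac{132\,m}{\ell N}.\tag{6}$$
Over the randomness of both the sample and $t$, the pair $(A_t,X_t)$ is admissible for $\mathcal D$, with $\mathbb E[w_{A_t}X_t]=\mathbb E[K_N/N]$. Theorem 2 bounds the first term of (6) by $\mathrm{opt}_m(\mathcal D)$. $\square$

### 4.5 How Much Can Learning Gain?

Let $\Psi_r(\mathcal D)$ be the supremum of $\operatorname{tail}_r(\mathbb E[w_AX])$ over admissible pairs. Inequality (6) holds for all $m,\ell\ge k$. Letting $N\to\infty$ in it, and recalling Theorem 2, gives the following.

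**Corollary 1.** If $\ell=m\ge k$ and $d\ge m+10^5m/\rho^2$, then every $\mathcal D$ satisfies
$$\frac1{32}\,\mathrm{opt}_{11m}(\mathcal D)\le\frac{\Psi_{4m}(\mathcal D)}{m}\le\frac1{c\rho^2}\,\mathrm{opt}_m(\mathcal D).$$

If only unperturbed inputs matter at test time, we can skip the semidefinite program and take $X_t=U_{A_t}U_{A_t}^\top$. Algorithm 1 then becomes weighted PCA of the top singular vectors. Lemmas 1 and 3 give
$$\mathbb E\,\mathcal E([\hat S;G],A)\le\frac8\ell\operatorname{tail}_{4m}\big(\mathbb E[w_AU_AU_A^\top]\big)+\frac{32m}{\ell N}.\tag{7}$$

To interpret this, scale the inputs so that $\|A-[A]_k\|_F=1$. Let $\lambda_i$ be the eigenvalues of $\mathbb E[U_AU_A^\top]$, and for $\varepsilon\in(0,1]$ put
$$m_\varepsilon=\sum_i\min\{1,\lambda_i/\varepsilon\}\in[k,\,k/\varepsilon].$$
With $m=\ell=\lceil m_\varepsilon\rceil$, bound (7) gives relative error $8\varepsilon+32/N$ using $O(m_\varepsilon)$ rows.

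Conversely, suppose $k\le m\le m_\varepsilon/8$. Then $\sum_{i>4m}\lambda_i\ge4m\varepsilon$, so Theorem 2 with $\ell=k$ gives $\mathrm{opt}_m\ge4c\rho^2\varepsilon$ whenever $d\ge k+10^5m/\rho^2$. Thus $m_\varepsilon$ is the distribution-dependent counterpart of the oblivious sketch size $k/\varepsilon$.

## 5 TIGHTNESS

We now consider arbitrary randomized learners with no limit on running time. We evaluate them only on unperturbed inputs, which makes the lower bounds stronger.

**Theorem 3.** Let $m'\ge m\ge2k+2$, $N\ge m/k$, $\ell\ge k$, and $\rho\in(0,1]$. Put $d=2m'$ and $n=2Nd$. For every learner that maps $N$ samples to an $m'$-row sketch, the following hold.

**(a)** There is a distribution with $\mathrm{opt}_m\le3\rho^2k/m$ on which the learner's expected excess error is at least $k/(16m')$.

**(b)** For every $\eta>0$, there is a distribution with $\mathrm{opt}_m\le\eta$ on which the learner's expected excess error is at least $m/(64m'N)$.

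By (a), coming within $\rho^2k/m$ of $\mathrm{opt}_m$ with any dimension-free sample size requires $m'\ge m/(64\rho^2)$. Letting $\rho\to0$ shows that Theorem 1 has no analogue for the unperturbed optimum. By (b), the additive term in Theorem 1(a) has the optimal order.

*Proof.* Split the $n$ rows into $2N$ blocks of size $d$. In each block $b$, independently mark a uniformly random set $J_b$ of $k$ coordinates. Let $A_b$ vanish outside block $b$. Within that block, let it be the diagonal matrix $D_b$ with entries $\sigma$ on $J_b$ and $d^{-1/2}$ elsewhere, where $\sigma\ge1$ will be large.

The distribution gives probability $1/(2N)$ to each of $A_1,\dots,A_B$ and the remaining mass to the zero matrix. We take $B=2N$ for (a) and $B=\lfloor m/k\rfloor$ for (b).

*The learner's error.* Fix an $m'$-row sketch $S$ and a block $b$. Let $\mathcal V\subseteq\mathbb R^d$ be the row space of the columns of $S$ in that block. Let $q_j$ be the diagonal entries of the projector onto $\mathcal V$, so that $\sum_jq_j\le d/2$.

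The row space of $SA_b$ is $D_b\mathcal V$. For a unit vector $x\in\mathcal V$ and $j\in J_b$,
$$1-\frac{(D_bx)_j^2}{\|D_bx\|^2}\ge\frac{1-x_j^2}{d\sigma^2}\ge\frac{1-q_j}{d\sigma^2}.$$
The projector in (1) therefore satisfies $1-\Pi_{jj}\ge(1-q_j)/(d\sigma^2)$, and
$$\mathcal E(S,A_b)\ge\Big(\sigma^2-\frac1d\Big)\sum_{j\in J_b}(1-\Pi_{jj})\ge\frac1{2d}\sum_{j\in J_b}(1-q_j).$$
If $S$ is independent of $J_b$, the right side has mean at least $k/(8m')$.

Each $A_b$ is absent from the sample with probability at least $1/2$. Conditioned on that event, the learned sketch is independent of $J_b$. The expected excess error is thus at least $Bk/(32m'N)$ on average over the marked sets, and hence for some choice of them. This gives both claimed lower bounds.

*The benchmark.* Any $A'\in\mathcal B(A_b)$ has the form $\sigma UV^\top+Z$, where $\sigma UV^\top=[A_b]_k$ and $\|Z\|_F\le2$. The marked rows of $Z$ have total Frobenius norm at most $\rho$. Put $P_1=I-UU^\top$ and $P_2=I-VV^\top$.

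Suppose $R\in\mathbb R^{k\times n}$ has its rows in the row space of $S$ and satisfies $RU=I$. We claim that, with an absolute implied constant,
$$\mathcal E(S,A')\le\|(R-U^\top)Z\|_F^2+O\big((1+\|R\|_F^2)/\sigma\big).\tag{8}$$
The matrix $(U+P_1ZV/\sigma)RA'$ is a feasible output of SCW. Subtracting it from $A'$ leaves
$$U(U^\top-R)Z+P_1ZP_2-P_1ZVRZ/\sigma,$$
whose first term is orthogonal to the other two. It remains to show that $\|A'-[A']_k-P_1ZP_2\|_F=O(1/\sigma)$.

Let $P_1',P_2'$ be the projectors complementary to the top $k$ left and right singular subspaces of $A'$. Since $\|P'_1A'\|_F\le\|Z\|_F\le2$, we have $\|P_1'U\|_F\le4/\sigma$, and hence $\|P_1'-P_1\|_2\le4/\sigma$. The same bounds hold on the right. The identity
$$A'-[A']_k=P_1'ZP_2'+\sigma P_1'UV^\top P_2'$$
now gives the required estimate, which proves (8).

For (b), let $S$ select the $Bk\le m$ marked coordinates of the first $B$ blocks, and take $R=U^\top$. By (8), $\mathrm{opt}_m\to0$ as $\sigma\to\infty$.

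For (a), let $P_J$ project onto all marked coordinates, and let $\Gamma$ be an $m\times n$ Gaussian matrix. Take $S=\Gamma P_J$ and $R=(\Gamma U)^\dagger S$. Then $R-U^\top=(\Gamma U)^\dagger\Gamma(P_J-UU^\top)$, so Proposition 1 gives
$$\mathbb E\|(R-U^\top)Z\|_F^2\le\frac{k\rho^2}{m-k-1}\le\frac{2k\rho^2}m .$$
Also, $\mathbb E\|R\|_F^2$ is finite and independent of $\sigma$. By (8), $\mathrm{opt}_m\le3\rho^2k/m$ for large $\sigma$. $\square$

## 6 LEARNING SPARSITY PATTERNS

Suppose the learned rows must belong to a class $\mathcal S\subseteq\mathbb R^{m\times n}$, such as the matrices with $s$ non-zeros per column. We compare with the best robust mixed sketch built from that class. In this section the learner is evaluated on unperturbed inputs.

**Proposition 3.** Let $A_1,\dots,A_N,A$ be independent draws from $\mathcal D$, and put $F_t=\sqrt{w_{A_t}}\,U_{A_t}$. Suppose $\hat S\in\mathcal S$ minimizes $\sum_t\|(I-P_S)F_t\|_F^2$ up to a factor $\alpha\ge1$. If $m\ge k$ and $\ell\ge C\alpha m/\rho^2$, then
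$$\mathbb E\,\mathcal E([\hat S;G],A)\le\inf_{S\in\mathcal S}\,\sup_{\mathcal D'}\ \mathbb E_{A'\sim\mathcal D',\,\Gamma}\ \mathcal E([S;\Gamma],A')+\frac{\rho^2}{\sqrt N},$$
where $\Gamma$ is an independent $m\times n$ Gaussian matrix and $\mathcal D'$ ranges over perturbations of $\mathcal D$.

*Proof.* As before, we may assume $d>2\ell$. Put $\hat H=\frac1N\sum_tF_tF_t^\top$ and $H=\mathbb E\hat H$. Then $\mathbb E\|\hat H-H\|_F^2\le k/N$ and $\|P_{\hat S}\|_F\le\sqrt m$. For any fixed $S\in\mathcal S$, Lemma 1 gives
$$\mathbb E\,\mathcal E([\hat S;G],A)\le\frac{\mathbb E\langle I-P_{\hat S},H\rangle}{\ell}\le\frac{\alpha\langle I-P_S,H\rangle+\sqrt{mk/N}}\ell .$$

For each $A$, put $F=\sqrt{w_A}\,U_A$. Choose a $4m$-dimensional subspace of $\ker S$ that contains the columns of $(I-P_S)F$, and let $T$ be its projector divided by $4m$. Then $\|T^{1/2}F\|_F^2=\|(I-P_S)F\|_F^2/(4m)$.

The rows of $S$ are orthogonal to this subspace, and the rows of $\Gamma$ project onto a uniformly random $m$-dimensional subspace of it. Hence
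$$\mathbb E_\Gamma\operatorname{res}([S;\Gamma],T,F)=\tfrac34\|T^{1/2}F\|_F^2 .$$
Lemma 5 therefore yields a perturbation on which $[S;\Gamma]$ has expected excess error at least $\beta\langle I-P_S,H\rangle/(6m)$. The claim follows from $\alpha/\ell\le\beta/(6m)$ and $\sqrt{mk}/\ell\le\rho^2$. $\square$

For one non-zero per column at freely chosen positions, $\alpha=O(1)$ is achievable in polynomial time. Let $f_1,\dots,f_n$ be the rows of $\mathbf F=[F_1\cdots F_N]$. The objective equals $\min_Y\|\mathbf F-S^\top Y\|_F^2$, and each row of $S^\top Y$ is a multiple of one row of $Y$. Minimizing over $S$ thus amounts to choosing $m$ lines $L_1,\dots,L_m$ through the origin that minimize
$$\sum_{j:\,f_j\ne0}\|f_j\|^2\min_{a\le m}\sin^2\angle(f_j,L_a).$$

The sine of the angle is a metric on lines, so this is a weighted metric clustering problem with squared distances. Restricting the centers to the lines spanned by the $f_j$ loses a factor of at most $4$. The restricted problem has a polynomial-time constant-factor approximation (Mettu and Plaxton, 2003). In column $j$ of $\hat S$, the position of the non-zero is the index of the nearest line, and its value is the coordinate of $f_j$ along that line.

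## 7 CONCLUSION AND DISCUSSION

We have shown that every gain from a learned sketch that survives small input perturbations can be obtained in polynomial time from $O(1/\varepsilon)$ training matrices, using $O(1/\rho^2)$ times as many rows. The size of that gain is governed by an eigenvalue tail of the averaged top-$k$ projectors. The $\Omega(ns)$ fat shattering dimension is therefore no obstacle to learning robust sketches, although our results do not determine that dimension itself.

The absolute constant in Theorem 2, and hence in Theorem 1, is very large, and we have not tried to optimize it. Bounds (4) and (7) have moderate constants and hold for every $\ell\ge k$. Finding the sharp constant is a natural next question. Another is to match the best randomized sparse sketch with one that is sparse in all of its rows, since Proposition 3 still uses dense random rows.
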